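# The distribution of the optimum remembers the run: optimal EDAs for Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what an optimizer loses if it sees only the conditional distribution of the optimum. Auger and Teytaud call such an optimizer an Estimation of Distribution Algorithm (EDA). They obtain optimal EDAs when the optimum determines the fitness function, a hypothesis which excludes the Gaussian fields used in expensive optimization.

We show that, for Gaussian fields, past evaluations can be read from the way the distribution of the optimum vanishes. For every continuous stationary Gaussian prior with full spectral support, this distribution and the location of the best point determine all visited points, and determine the posterior up to an additive constant. They therefore suffice for optimal decisions. For Brownian-like priors the best point is not needed: every deterministic non-repeating algorithm is an EDA. The same holds for comparison-based algorithms under twice differentiable stationary priors.

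In all three cases, a finite population drawn from the distribution of the optimum is enough to come arbitrarily close to the optimal loss.

**Key words:** Estimation of Distribution Algorithms, Expensive Optimization, Gaussian Random Fields, Dynamic Programming, Comparison-Based Algorithms.

## 1 Introduction

Algorithms for expensive optimization usually model the fitness function as a Gaussian random field [10]. Several of them are organized around the conditional distribution of its minimizer. Thompson sampling draws the next iterate from this distribution, and informational methods try to reduce its entropy [17, 8]. It looks like a poor summary of a run, since it lists neither the visited points, nor their values, nor even their number.

Auger and Teytaud [2] derive an optimal algorithm for a given prior and budget from Bellman's principle. They also define an EDA as an algorithm whose next iterate depends only on the conditional distribution of the minimizer. Their Theorem 5.3 provides an optimal EDA under the hypothesis HEDA that each point minimizes only one of the possible fitness functions. The distribution of the minimizer is then the whole posterior, up to a change of variable. HEDA holds for translated spheres, but the support of a usual Gaussian prior contains infinitely many functions with any given minimizer. *Can an EDA still be optimal for such a prior?*

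The closest result we know comes from discrete choice theory. With finitely many alternatives and a known noise distribution, choice probabilities determine mean utilities up to a constant [9, 7]. Pimentel [15] uses the related link between the maximizer and derivatives of the expected maximum for processes. In our problem the noise distribution is unknown, because the posterior covariance depends on the visited points. Other works go from a field to the law of its optimum [16, 6, 1], or study a Gaussian process near a point where it is pinned [5]. To our knowledge, neither the recovery of a run from this law nor its consequence for EDAs has been considered.

In this paper, we answer the question positively in three settings. Section 2 gives the definitions and tools. In Section 3, we show that for stationary priors an EDA only needs to be told where its best point is. In Section 4, we remove this requirement for rough priors. In Section 5, we remove it for smooth priors in the comparison-based framework of [2, Section 5.2.3]. In Section 6, we replace the exact distribution by a finite population.

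## 2 Preliminaries on EDAs and Gaussian priors

This section introduces (i) the algorithms, (ii) the priors and (iii) the classical results used in the proofs. Constants $c,C>0$ may change from line to line.

### 2.1 Algorithms

The domain is $D=[0,1]^d$, and $B(t,r)$ is a closed Euclidean ball. The fitness $f$ is a continuous random field with an almost surely unique minimizer $x^*$. An algorithm chooses $N$ iterates, each a Borel function of the past. As in [2], it is judged by the expectation of one of the losses
$$|x_N-x^*|^2,\qquad |x_N-x^*|,\qquad f(x_N)-f(x^*).$$
A random seed can be fixed without increasing the expected loss, and a repeated evaluation can be replaced by a new one. Except in Section 6, algorithms are therefore deterministic and $x_1,\dots,x_{N-1}$ are distinct.

A *history* is $h=(x_i,y_i)_{i\le n}$, with $n<N$ and $y_i=f(x_i)$. We write $h_n$ for the history of a run after $n$ evaluations. We denote by $S_h$ the set of visited points, by $b_h$ the best one (a dummy symbol if there is none), and by $P_h$ the conditional law of $x^*$.

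**Definition 2.1.** *An algorithm is an EDA if there is a map $Opt$ such that, almost surely, $x_{n+1}=Opt(P_{h_n})$ for all $n<N$. It is an elitist EDA if instead $x_{n+1}=Opt(P_{h_n},b_{h_n})$.*

The first notion is Eq. 24 of [2]. The map may depend on the prior, the loss and $N$. It is not given $n$ or any fitness value.

Let $Q(h,x)$ be the infimum of the conditional expected loss over all continuations of $h$ starting with $x$. A *Bellman algorithm* picks its next iterate, by a fixed rule, from the set of minimizers of $Q(h,\cdot)$, restricted to unvisited points if $n+1<N$. When it exists, this is the optimal algorithm of [2, Theorem 5.2]. Section 6 does not assume its existence.

Some hypothesis on the prior is necessary, as the following finite example shows.

**Example 1.** *On $\{0,\dots,2k\}$, let $I$ and $J$ be independent and uniform on $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. Set $f(0)=I$, $f(I)=J$, $f(J)=-1$ and $f=0$ elsewhere. Three iterates suffice to reach the optimum. However, until $I$ or $J$ is visited, $P_h$ is uniform on the unvisited part of $\{k+1,\dots,2k\}$. Until then an EDA follows a fixed sequence, so it succeeds with probability at most $N/k$.*

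### 2.2 Priors

All priors are restrictions to $D$ of centered continuous Gaussian fields on $\mathbb R^d$ with stationary increments. We write $\gamma(v)=\mathbb E(f(x+v)-f(x))^2$.

**Definition 2.2.**

- *A prior is **stationary** if its covariance is $\int\cos(\omega\cdot(x-x'))\,d\Lambda(\omega)$, for a finite symmetric measure $\Lambda$ with support $\mathbb R^d$.*
- *It is **smooth** if it is stationary and has $C^2$ paths.*
- *It is **rough** if $f(x_0)=0$ at a given $x_0\in D$ and $\gamma(v)=\int|e^{i\omega\cdot v}-1|^2\rho(\omega)\,d\omega$, where $\rho$ is even and, for some $\nu\in(0,1)$ and $c_0>0$,*
$$\rho(\omega)\ge c(1+|\omega|)^{-d-2\nu},\qquad \rho(\omega)\sim\rho_\nu(\omega):=c_0|\omega|^{-d-2\nu}\ \text{ as }|\omega|\to\infty. \tag{1}$$

Matérn, squared exponential and rational quadratic priors are stationary. They are smooth, except for Matérn priors of index at most 2. Rough priors include the Wiener process, all fractional Brownian fields, and $G-G(x_0)$ for a Matérn field $G$ of index $\nu<1$. For a rough prior, $x_0$ counts as visited from the start.

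### 2.3 Gaussian tools

The Cameron–Martin space $\mathcal H$ consists of the functions $u$ for which some constant $M$ satisfies
$$\Big|\sum a_ju(z_j)\Big|\le M\,\mathrm{Var}\Big(\sum a_jf(z_j)\Big)^{1/2}$$
for all finite sums. The least such $M$ is $\|u\|$. In particular, $|u(x)-u(x')|\le\|u\|\gamma(x-x')^{1/2}$.

For a finite set $S$ we have $f=g_S+\Pi_Sf$, where $\Pi_Sf\in\mathcal H$ is the kriging interpolant and $g_S$ is independent of $f|_S$. The Cameron–Martin space of $g_S$ is $\mathcal H_S=\{u\in\mathcal H:u|_S=0\}$. The posterior given $h$ is the law of $g_{S_h}+m_h$, where $m_h$ is the kriging interpolant of the data.

We use the following results, with $g=g_S$.

- **(G1)** [3] The support of a centered Gaussian law on a separable Banach space is the closure of its Cameron–Martin space. Thus $p_\eta=\mathbb P(\|g\|_\infty\le\eta)>0$ for $\eta>0$.
- **(G2)** (Cameron–Martin formula [3].) For $u\in\mathcal H_S$ and Borel $E$,
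$$\mathbb P(g+u\in E)\le e^{\|u\|^2/2}\,\mathbb P(g\in E)^{1/2},\qquad \mathbb P(\|g-u\|_\infty\le\eta)\ge p_\eta e^{-\|u\|^2/2}.$$
- **(G3)** (Borell's inequality [4].) Fix $\eta>0$. As $a\to\infty$, outside an event of probability at most $e^{-a^2/2+O(a)}$, one can write $g=u+e$ with $u\in\mathcal H_S$, $\|u\|\le a$ and $\|e\|_\infty\le\eta$.
- **(G4)** (Sudakov [13, Corollary 3.19].) If a Gaussian process is bounded and uniformly continuous for its canonical metric, its covering numbers satisfy $\varepsilon^2\log\mathcal N(\varepsilon)\to0$ as $\varepsilon\to0$.
- **(G5)** [12, Lemma 2.6] A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have non-zero variance, has almost surely at most one minimizer.

Fourier transforms are normalized by $\varphi(x)=\int e^{i\omega\cdot x}\hat\varphi(\omega)\,d\omega$.

**Lemma 2.3.** *(i) For a stationary prior, the $C^\infty$ elements of $\mathcal H$ are dense in $C(D)$ and $C^2(D)$, and their values and gradients at finitely many points can be prescribed. The same holds with $D$ replaced by a closed ball.*

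*(ii) For a rough prior, every $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi(x_0)=0$ belongs to $\mathcal H$, and $\|\varphi\|^2\le\int|\hat\varphi|^2/\rho$.*

*(iii) In both cases, the support of $g_S$ is $\{u\in C(D):u|_S=0\}$, with $x_0\in S$ in the rough case.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathrm{Re}\int e^{i\omega\cdot x}a(\omega)\,d\Lambda$ belongs to $\mathcal H$ for $a\in L^2(\Lambda)$. It is $C^\infty$ if $a$ has compact support. A compactly supported distribution annihilating all these smooth functions has a Fourier transform vanishing on the support of $\Lambda$, so it is zero. The Hahn–Banach theorem gives (i).

For (ii), apply Cauchy–Schwarz to $\varphi(x)=\int(e^{i\omega\cdot x}-e^{i\omega\cdot x_0})\hat\varphi\,d\omega$. For (iii), approximate $u$ by elements of $\mathcal H$, subtract their interpolants on $S$, and use (G1). □

By (iii), the observed values are almost surely distinct, and we consider only such histories. By (G5) on $(D\setminus S_h)\cup\{b_h\}$, each posterior has an almost surely unique minimizer.

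## 3 Elitist EDAs are optimal

In this section, the prior is stationary. No regularity beyond continuity is assumed.

**Theorem 3.1** (Optimality of elitist EDAs)**.** *If $P_h=P_{h'}$ and $b_h=b_{h'}$, then $S_h=S_{h'}$ and $m_h-m_{h'}$ is constant. Consequently, for every $N$ and each of the three losses, every Bellman algorithm is an elitist EDA.*

We deduce the theorem from Lemmas 3.2 and 3.3, which come next. They use the neighborhoods
$$U(t,\varepsilon)=\{x\in D:\gamma(x-t)\le\varepsilon^2\}.$$

*Proof of Theorem 3.1.* By Lemma 3.2, $S_h$ consists of $b_h$ and the points $t$ at which $\limsup_{\varepsilon\to0}\varepsilon^2\log P_h(U(t,\varepsilon))<0$. Hence $S_h=S_{h'}$, and the remaining budgets are equal. By Lemma 3.3, the posteriors differ by an additive constant.

A continuation of one history becomes a continuation of the other by shifting the observed values, and the losses are invariant under this shift. Therefore $Q(h,\cdot)=Q(h',\cdot)$, and a Bellman algorithm makes the same choice after both histories. □

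**Lemma 3.2** (Reading the visited points)**.** *If $t\in S_h\setminus\{b_h\}$, then $\limsup_{\varepsilon\to0}\varepsilon^2\log P_h(U(t,\varepsilon))<0$. If $t\in D\setminus S_h$, then $\varepsilon^2\log P_h(U(t,\varepsilon))\to0$.*

The second statement is the delicate one. The posterior is singular with respect to the prior, and for an analytic field it remains so on every open set. Like [16, 6], we exploit translation invariance. We transfer it to the posterior by a perturbation that fits the data and keeps the minimizer near $t$.

*Proof.* Write $S=S_h$, $m=m_h$, $g=g_S$, and let $y_s$ be the value observed at $s$. Restricting $\gamma(v)=2\int(1-\cos\omega\cdot v)\,d\Lambda$ to $|\omega|\le1/\sqrt d$ gives
$$\gamma(v)\ge c|v|^2\qquad\text{for }|v|\le\sqrt d. \tag{2}$$
In particular, $U(t,\varepsilon)$ shrinks to $t$.

**Step 1: visited points.** Let $t\in S\setminus\{b_h\}$ and $\delta=y_t-y_{b_h}>0$. Suppose that $g=u+e$ with $u\in\mathcal H_S$, $\|u\|\le\delta/(4\varepsilon)$ and $\|e\|_\infty\le\delta/4$. On $U(t,\varepsilon)$ we have $|u|\le\delta/4$ and, for small $\varepsilon$, $m\ge y_t-\delta/4$. Thus $g+m>y_{b_h}$ there, and the minimizer is elsewhere. By (G3), the upper limit is at most $-\delta^2/32$.

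From now on, $t\notin S$.

**Step 2: $\varepsilon^2\log\mathrm{vol}\,U(t,\varepsilon)\to0$.** Let $e_j$ be a coordinate vector. Cover the segment $[0,\frac12]e_j$ by a minimal number $\mathcal N_j(\varepsilon)$ of $\sqrt\gamma$-balls of radius $\varepsilon$ centered on it. One of them meets the segment in length at least $1/(2\mathcal N_j)$. By translation and symmetry, the set
$$A_j=\{a\in[0,\tfrac12]:\gamma(ae_j)\le\varepsilon^2\}$$
has length at least $1/(4\mathcal N_j)$. For suitable signs, $t+\sum_j\pm A_je_j$ lies in $D$, and by the triangle inequality it lies in $U(t,d\varepsilon)$. We conclude by (G4), which applies thanks to Eq. 2.

**Step 3: a bound for the prior.** We show that there are $M,c>0$ such that, for all Borel $A\subset D$,
$$\mathbb P\big(x^*\in A,\ \textstyle\sup_D|f|\le M\big)\ge c\,\mathrm{vol}(A). \tag{3}$$
Let $R=\sqrt d$. Let $\Xi$ be the set of $z\in\mathbb R^d$ such that $z$ is the unique minimizer of $f$ on $B(z,R)$ and $|f|\le M$ on this ball. Points of $\Xi$ are more than $R$ apart. By stationarity, $\mathbb E\,\#(\Xi\cap A)=c\,\mathrm{vol}(A)$ for some finite $c$.

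By Lemma 2.3(i), (G1) and (G5), the unique minimizer on $B(0,2R)$ lies in $B(0,R)$ with positive probability. Hence $c>0$ for large $M$. Finally, $D$ contains at most one point of $\Xi$. If there is one, it is $x^*$, and $|f|\le M$ on $D$. This proves Eq. 3.

**Step 4: a well at $t$.** We construct $q\in\mathcal H_S$ such that
$$c\,\gamma(x-t)\le q(x)-q(t)\le C\,\gamma(x-t). \tag{4}$$
Let $\mathcal T$ be the span of the functions $\omega\mapsto\cos(\omega\cdot(s-t))$, $s\in S$. Over large balls, the mean of a non-zero $T\in\mathcal T$ tends to zero because $t\notin S$, whereas the mean of $T^2$ has a positive limit. Being bounded, $T$ must take both signs.

Since $\Lambda$ has full support, the convex function $T\mapsto\int e^T d\Lambda$ tends to infinity along every ray of the finite-dimensional space $\mathcal T$. It therefore has a minimizer $T_0$. Set
$$q(x)=-\int\cos(\omega\cdot(x-t))\,e^{T_0(\omega)}\,d\Lambda(\omega).$$
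Then $q\in\mathcal H$, and the first-order conditions at $T_0$ say that $q|_S=0$. Eq. 4 holds because $T_0$ is bounded.

**Step 5: fitting the data.** By Lemma 2.3(i), choose smooth $\varphi_s\in\mathcal H$, for $s\in S$, equal to 1 at $s$ and 0 on $S\setminus\{s\}$, with zero value and gradient at $t$. By Eq. 2, $|\varphi_s(x)|\le C\gamma(x-t)$ on $D$. Define
$$\tilde f=f+\sum_{s\in S}(y_s-f(s))\varphi_s+aq.$$
Choose the constant $a$ large enough that, whenever $\max_S|f|\le M$, the function $p=\tilde f-f-aq(t)$ satisfies
$$\gamma(x-t)\le p(x)\le C_1^2\,\gamma(x-t),$$
with $C_1$ deterministic. A minimizer $x$ of $\tilde f$ satisfies $p(x)\le p(x^*)$, hence $\gamma(x-t)\le C_1^2\gamma(x^*-t)$. Let $E$ be the set of functions all of whose minimizers lie in $U(t,\varepsilon)$. By Eq. 3,
$$\mathbb P\big(\tilde f\in E,\ \textstyle\max_S|f|\le M\big)\ge c\,\mathrm{vol}\,U(t,\varepsilon/C_1). \tag{5}$$

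**Step 6: concluding the proof.** We have $\tilde f=g+m+u$, where $u\in\mathcal H_S$ is an affine function of $f|_S$. Thus $u$ is independent of $g$, and $\|u\|\le C$ when $\max_S|f|\le M$. Conditioning on $f|_S$ and applying (G2) bounds the left side of Eq. 5 by $C\,P_h(U(t,\varepsilon))^{1/2}$. Therefore
$$P_h(U(t,\varepsilon))\ge c\,\big(\mathrm{vol}\,U(t,\varepsilon/C_1)\big)^2,$$
and Step 2 gives the result. □

Once the visited points are known, the covariance is known. Step 1 below is then the monotonicity argument of discrete choice theory [9, 7].

**Lemma 3.3** (Reading the values)**.** *If $S_h=S_{h'}$ and $P_h=P_{h'}$, then $m_{h'}-m_h$ is constant.*

*Proof.* Let $F=g_{S_h}+m_h$ and $w=m_{h'}-m_h$. Let $X$ and $X'$ be the minimizers of $F$ and $F+w$.

**Step 1.** We have
$$w(X)-w(X')=\big[F(X')-F(X)\big]+\big[(F+w)(X)-(F+w)(X')\big].$$
Both brackets are non-negative. The left side has mean zero because $X$ and $X'$ have the same law. By uniqueness of the minimizers, $X=X'$ almost surely.

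**Step 2.** Suppose that $w$ is not constant. Then there are $\eta>0$, a point $x\notin S_h$ and an open ball $O\subset D\setminus S_h$ on which $w>w(x)+2\eta$. Choose a continuous $\psi$ interpolating the data of $h$, whose minimum $\ell$ is attained in $O$, with $\psi\ge\ell+\eta$ outside $O$ and $\psi(x)=\ell+\eta$.

By Lemma 2.3(iii), the event $\|F-\psi\|_\infty<\eta/2$ has positive probability. On this event $X\in O$, whereas $F+w$ is smaller at $x$ than anywhere in $O$. This contradicts Step 1. □

Step 1 does not use stationarity. For any continuous Gaussian prior with unique minimizers, it shows that the visited points and $P_h$ determine $Q(h,\cdot)$ for the two distance losses: a continuation is transported by subtracting $w$ from the observations.

## 4 EDAs are optimal for rough priors

Lemma 3.2 says nothing about the best point. For rough priors, we recover it by finding the exact rate at which $P_h$ vanishes and then replaying the algorithm.

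**Theorem 4.1** (Optimality of EDAs)**.** *Under a rough prior, every deterministic non-repeating algorithm is an EDA. In particular, if there is an optimal algorithm, there is an optimal EDA.*

**Interpretation:** The algorithm is not modified, and no message is encoded in its iterates. Its own decisions are already a function of the distribution of the optimum.

Set $\Delta_h(t)=y_t-y_{b_h}$ if $t\in S_h$, and $\Delta_h(t)=0$ otherwise.

**Proposition 4.2.** *For each $t\in D$ there is $\kappa_t\in(0,\infty)$, depending only on $t$ and the prior, such that for every history,*
$$\lim_{r\to0}r^{2\nu}\log P_h(B(t,r))=-\kappa_t\,\Delta_h(t)^2. \tag{6}$$

*Proof of Theorem 4.1.* By Eq. 6, $P_h$ determines $\Delta_h$. It thus determines $n=\#\{t:\Delta_h(t)>0\}$, and the function $\Delta_h-\Delta_h(x_0)$. This function equals $f$ at all visited points, including the best one.

Define $Opt(P_h)$ as the $(n+1)$-th iterate of the algorithm run on $\Delta_h-\Delta_h(x_0)$. If $h$ was produced by the algorithm, this run reproduces $h$, by induction on the iterates. Its next iterate is therefore $x_{n+1}$. □

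It remains to define $\kappa_t$ and prove Eq. 6. Let $W$ be the fractional Brownian field on $\mathbb R^d$ with $W(0)=0$ and spectral density $\rho_\nu$. Bounded frequencies contribute $O(|v|^2)$ to $\gamma(v)$, so Eq. 1 gives
$$\gamma(v)\le C|v|^{2\nu}\ \text{ for }|v|\le\sqrt d,\qquad r^{-2\nu}\gamma(rv)\to\mathbb E\,W(v)^2\ \text{ as }r\to0. \tag{7}$$

The Cameron–Martin space $\mathcal H_*$ of $W$ is a homogeneous Sobolev space [14]. It is the completion of the functions $\varphi-\varphi(0)$, $\varphi\in C_c^\infty(\mathbb R^d)$, for the squared norm $I(\varphi)=\int|\hat\varphi|^2/\rho_\nu$. It satisfies $\|u(\theta\,\cdot)\|_*=\theta^\nu\|u\|_*$.

Let $\Gamma$ be the closed cone that coincides with $D-t$ near the origin. Call $u\in\mathcal H_*$ *admissible* if $u\ge-1$ on $\Gamma$ and $u(z)=-1$ for some $z\in\Gamma\cap B(0,1)$. Define
$$\kappa_t=\inf\{\tfrac12\|u\|_*^2:u\text{ admissible}\}.$$
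This is finite, by considering a smooth bump, and positive, since $|u(z)|\le C\|u\|_*$ for $|z|\le1$. For the standard Wiener process, $\|u\|_*^2=\int u'^2$ and $\kappa_t=1/2$.

The next lemma explains why the other visited points do not affect the constant in Eq. 6.

**Lemma 4.3.** *For every $\varepsilon>0$ there is $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi(0)=0$, $I(\varphi)/2\le\kappa_t+\varepsilon$, and*
$$\min_{\Gamma\cap B(0,1)}\varphi<\ell:=\min\Big(-1,\ \inf_{\Gamma\setminus B(0,1)}\varphi\Big).$$

*Proof.* Let $\mathcal E$ be the ordinary Sobolev space of order $\nu+d/2$. It embeds in the bounded continuous functions, and its elements vanishing at 0 embed in $\mathcal H_*$. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Put $\chi_R=\chi(\cdot/R)$.

**Step 1: $u\mapsto\chi u$ is bounded from $\mathcal H_*$ to $\mathcal E$.** Write $u(x)=\int(e^{i\omega\cdot x}-1)\hat u\,d\omega$, with $\int|\hat u|^2/\rho_\nu=\|u\|_*^2$. Let $u_1(x)=\int_{|\omega|>1}e^{i\omega\cdot x}\hat u\,d\omega$. Then $\|u_1\|_{\mathcal E}\le C\|u\|_*$, and multiplication by $\chi$ is bounded on $\mathcal E$.

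Since $\nu<1$, Cauchy–Schwarz gives $\int_{|\omega|\le1}|\omega||\hat u|\le C\|u\|_*$. Hence $u-u_1$ and each of its derivatives are bounded by a multiple of $\|u\|_*$ on the support of $\chi$. The claim follows.

**Step 2: $\chi_Ru\to u$ in $\mathcal H_*$.** By scaling, the operators $u\mapsto\chi_Ru$ all have the same norm on $\mathcal H_*$, and it is finite by Step 1. So it suffices to treat the dense set of functions $u=\varphi-\varphi(0)$. For these and large $R$, $\|\chi_Ru-u\|_*=|\varphi(0)|R^{-\nu}I(\chi)^{1/2}\to0$.

**Step 3.** Take an admissible $u$ of nearly minimal norm. Replacing it by $u(\theta\,\cdot)$ with $\theta$ slightly above 1, we may assume $0<|z|<1$. For large $R$, the function $\chi_Ru\in\mathcal E$ is admissible, compactly supported and of nearly minimal norm.

Subtract a small positive multiple of a smooth bump equal to 1 at $z$ and supported in $\{0<|x|<1\}$. This creates the strict inequality. Finally, mollify and subtract a multiple of $\chi$ to restore the value 0 at the origin. These last two changes can be made arbitrarily small in $\mathcal E$. □

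*Proof of Proposition 4.2.* Write $S=S_h$, $m=m_h$ and $\Delta=\Delta_h(t)$.

**Step 1: lower bound.** Take $\varphi$ from Lemma 4.3 and any $\delta>\Delta$. Choose $\psi\in C_c^\infty$ that interpolates the data, is at least $y_{b_h}$ on $D$, and equals $y_{b_h}+\Delta$ near $t$. Put
$$\varphi_r=\varphi((\cdot-t)/r),\qquad f_r=\psi+\delta\varphi_r.$$
For small $r$, Lemma 2.3(ii) gives $f_r-m\in\mathcal H_S$.

On $D\setminus B(t,r)$ we have $f_r\ge y_{b_h}+\Delta+\delta\ell$. On the support of $\varphi_r$ this is the definition of $\ell$, and elsewhere it follows from $\Delta+\delta\ell<0$. In $D\cap B(t,r)$, the function $f_r$ goes below this level by a margin $3\eta>0$ independent of $r$. Every function within $\eta$ of $f_r$ thus has its minimizers in $B(t,r)$. By (G2),
$$P_h(B(t,r))\ge p_\eta\exp\big(-\tfrac12(\|\psi-m\|+\delta\|\varphi_r\|)^2\big).$$
By Lemma 2.3(ii), Eq. 1 and dominated convergence,
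$$r^{2\nu}\|\varphi_r\|^2\le\int|\hat\varphi(\xi)|^2\,\frac{r^{d+2\nu}}{\rho(\xi/r)}\,d\xi\to I(\varphi).$$
The lower limit in Eq. 6 is therefore at least $-(\kappa_t+\varepsilon)\delta^2$. Let $\varepsilon\to0$ and $\delta\to\Delta$. This also settles the case $\Delta=0$.

**Step 2: upper bound.** Let $\Delta>0$, so that $t\in S$, and fix $0<a<\Delta\sqrt{2\kappa_t}$. We claim that, for some $\eta>0$ and all small $r$, no function
$$m+u+e,\qquad u\in\mathcal H_S,\quad\|u\|\le ar^{-\nu},\quad\|e\|_\infty\le\eta,$$
has a minimizer in $B(t,r)$. By (G3), the claim bounds the upper limit in Eq. 6 by $-a^2/2$, which finishes the proof.

If the claim fails, there are such functions with $\eta_k\to0$, $r_k\to0$ and minimizers $t+r_kz_k$, where $z_k\to z\in\Gamma\cap B(0,1)$. Put $v_k(w)=u_k(t+r_kw)$. These functions vanish at 0 and are uniformly $\nu$-Hölder by Eq. 7. A subsequence converges locally uniformly on $\Gamma$ to some $v$.

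Passing to the limit in the definition of $\|u_k\|$, again with Eq. 7, gives
$$\Big|\sum a_jv(w_j)\Big|\le a\,\mathrm{Var}\Big(\sum a_jW(w_j)\Big)^{1/2}\qquad\text{for }w_j\in\Gamma.$$
By the Riesz theorem, $v$ extends to an element of $\mathcal H_*$ of norm at most $a$.

Comparing the minimum with the value at $t+r_kw$ gives $v(z)\le v(w)$ for all $w\in\Gamma$. Comparing it with the value at $b_h$ gives $v(z)\le-\Delta$. Thus $v/|v(z)|$ is admissible, and $\kappa_t\le a^2/(2\Delta^2)$. This contradicts the choice of $a$. □

## 5 Comparison-based EDAs are optimal for smooth priors

We now consider algorithms that observe only the ranking of their iterates. This is the framework of the optimal algorithm which UNLEO approximates in [2]. A history $h$ consists of the visited points and their ranking, and $P_h$ is the law of $x^*$ given that $f$ ranks these points as in $h$. The first evaluation reveals nothing, so $x_1$ is a fixed starting point and Definition 2.1 is required for $n\ge1$.

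**Theorem 5.1** (Optimality of comparison-based EDAs)**.** *Under a smooth prior, every deterministic non-repeating comparison-based algorithm is an EDA.*

For $t\in D$, let $J(t)=\{j:0<t_j<1\}$ and $k(t)=|J(t)|$. Let $A(t)$ be the set of visited points better than $t$, with $A(t)=\emptyset$ if $t$ is unvisited. Define
$$\alpha(t)=\liminf_{r\to0}\frac{\log P_h(B(t,r))}{\log r},\qquad \beta(t)=k(t)+\sum_{s\in A(t)}(k(s)+2).$$

**Lemma 5.2** (Reading the ranks)**.** *We have $\beta(t)\le\alpha(t)\le\beta(t)+1$, and $\alpha(t)=\beta(t)$ if $t$ is not a vertex of $D$.*

**Interpretation:** If the visited points are interior, the ball of radius $r$ around the point of rank $j$ has mass $r^{\,d+(d+2)(j-1)+o(1)}$.

*Proof of Theorem 5.1.* By the lemma, $t\in S_h\setminus\{b_h\}$ if and only if $\alpha(t)\ge k(t)+2$. So $P_h$ determines this set, and hence $n$. From one rank to the next, $\beta$ increases by at least 2, so $\alpha$ orders these points correctly.

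The function equal to $\alpha$ on this set and to 0 elsewhere therefore ranks all of $S_h$ as $f$ does. As in Theorem 4.1, running the algorithm on this function reproduces $h$ and gives $x_{n+1}$. □

*Proof of Lemma 5.2.* Write $A=A(t)$. By Lemma 2.3(i) and (G1), $f$ has full support in $C^2(D)$. In particular, its values and first derivatives at distinct points form a non-degenerate Gaussian vector. The ranking has a fixed positive probability, so it suffices to estimate the probability that the ranking holds and $x^*\in B(t,r)$.

**Step 1: upper bound on the probability.** Put $L=\log(1/r)$. By Fernique's theorem [3], $\|f\|_{C^2}\le L$ outside an event of probability at most $Ce^{-cL^2}$, which is smaller than every power of $r$. Assume this bound, the ranking, and $x^*\in B(t,r)$.

For small $r$, every coordinate satisfies $\partial_jf(x^*)=0$ or $x^*_j=t_j$, and the first alternative holds for $j\in J(t)$. Taylor's formula at $x^*$ gives
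$$f(t)\le\min f+CLr^2,\qquad |\partial_jf(t)|\le CLr\quad(j\in J(t)).$$
For $s\in A$ we have $\min f\le f(s)\le f(t)$. Using also $f(s\pm re_j)\ge\min f$, we get
$$|f(s)-f(t)|\le CLr^2,\qquad|\partial_jf(s)|\le CLr\quad(j\in J(s)).$$
These differences and derivatives have a bounded joint density. The probability is thus at most $CL^Cr^{\beta(t)}$, and $\alpha(t)\ge\beta(t)$.

**Step 2: lower bound on the probability.** For $s\in A\cup\{t\}$ put $J'(s)=J(s)$, except that $J'(t)=\{1\}$ if $t$ is a vertex. Let $\xi(f)$ be the vector with entries
$$f(s)-f(t)\quad(s\in A),\qquad\partial_jf(s)\quad(s\in A\cup\{t\},\ j\in J'(s)).$$
Gaussian regression gives $f=g+\sum_i\xi_i(f)\varphi_i$, with fixed $\varphi_i\in C^2(D)$ and $g$ independent of $\xi(f)$. The support of $g$ in $C^2(D)$ is $\ker\xi$.

Choose a smooth $\psi$ that is zero on $A\cup\{t\}$, is positive elsewhere, and ranks the other visited points as in $h$. Require also that, in a neighborhood in $D$ of each $s\in A\cup\{t\}$,
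$$\psi(s+v)=|v|^2+\sum_{j\notin J'(s)}|v_j|.$$
The last sum is linear on $D-s$, and $\psi\in\ker\xi$. Let $e=\pm e_j$, with $j\in J'(t)$, point from $t$ into $D$. For a small fixed $\varepsilon$, consider the event on which:

- $\|g-\psi\|_{C^2}<\varepsilon$;
- the differences $f(s)-f(t)$, $s\in A$, lie in $(-\varepsilon r^2,0)$ and are ordered as in $h$;
- the derivative at $t$ along $e$ is within $\varepsilon r$ of $-r$, and the other derivatives in $\xi(f)$ are within $\varepsilon r$ of 0.

Its probability is at least $cr^{\beta(t)}$, or $cr^{\beta(t)+1}$ if $t$ is a vertex. On this event, $\|f-\psi\|_{C^2}\le2\varepsilon$ for small $r$. Hence the ranking holds, and $f>f(t)$ outside the above neighborhoods.

By Taylor's formula, $f\ge f(t)-C\varepsilon r^2$ in the neighborhood of each $s\in A$. In the neighborhood of $t$,
$$f(t+v)\ge f(t)-(1+C\varepsilon)r|v|+(1-C\varepsilon)|v|^2,$$
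which is also at least $f(t)-C\varepsilon r^2$ when $|v|\ge r$. On the other hand, $f(t+re/2)\le f(t)-(\frac14-C\varepsilon)r^2$. Here $C$ depends only on $d$, so for small $\varepsilon$ the minimizer lies in $B(t,r)$. □

## 6 Application to finite populations

The proofs above read $P_h$ at arbitrarily small scales. We now show that near-optimality requires only finitely many samples from it.

A *population algorithm* of size $\lambda$ is given by one Borel map $\Psi$. At each step it draws fresh independent points $X_1,\dots,X_\lambda$ from $P_h$, does not evaluate them, and chooses the iterate $\Psi(X_1,\dots,X_\lambda)$. In the elitist version, $\Psi$ also receives $b_h$. Thompson sampling is the case where $\lambda=1$ and $\Psi$ is the identity.

**Theorem 6.1.** *Fix $N$, one of the three losses, and $\varepsilon>0$.*

1. *For a stationary prior, some elitist population algorithm is within $\varepsilon$ of the infimum of the expected loss over all algorithms.*
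2. *For a rough prior, the same holds without elitism.*
3. *For a smooth prior, in the framework of Section 5, some population algorithm is within $\varepsilon$ of the infimum over all comparison-based algorithms.*

*Proof.* **Step 1: finitely many possible iterates.** Take a deterministic non-repeating algorithm within $\varepsilon/3$ of the infimum. In case 3 it has finitely many histories, and it is an EDA by Theorem 5.1.

In cases 1 and 2, let $Z_n$ be $y_n$, centered and normalized by its conditional mean and standard deviation. The $Z_n$ are independent standard Gaussians, and the algorithm can be written $x_n=a_n(Z_1,\dots,Z_{n-1})$. Jointly with the iterates, $f$ has the law of
$$\sum_{n<N}Z_nu_n+f'-\Pi_Sf', \tag{8}$$
where $S=\{x_1,\dots,x_{N-1}\}$, the field $f'$ is an independent copy of the prior, and the $u_n$ are obtained by Gram–Schmidt in $\mathcal H$ from the functions $\mathrm{Cov}(f(x_n),f(\cdot))$, with the $x_n$ treated as fixed.

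Round each $a_n$ to the nearest point of a finite grid, excluding visited points when $n<N$. This defines another algorithm, to which Eq. 8 also applies. Fix $(Z,f')$ and let the mesh tend to zero. The iterates converge, and so does Eq. 8, uniformly on $D$, because the limiting covariance matrix is invertible.

The losses then converge almost surely, by uniqueness of the minimizer. They are uniformly integrable, being bounded by $d+2\|f\|_\infty$, whose law does not depend on the grid. So some grid algorithm is within $2\varepsilon/3$ of the infimum.

In case 2, it is an EDA by Theorem 4.1. In case 1, replace it by a Bellman algorithm with all iterates restricted to the grid. This algorithm exists and is at least as good. It is an elitist EDA, since the proof of Theorem 3.1 applies to the restricted function $Q$.

**Step 2: $Opt$ can be taken Borel.** The summary $P_h$, or $(P_h,b_h)$, is a Borel function of $h$. Partition the histories of the algorithm according to their next iterate. The images of these finitely many classes under the summary are disjoint analytic sets. By Lusin's separation theorem [11, Theorem 14.7], they lie in disjoint Borel sets.

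**Step 3: sampling.** Let $\tau$ be independent of the run and uniform on the steps at which $Opt$ is used. Draw $X_1,X_2,\dots$ independently from $P_{h_\tau}$. Their empirical measures converge to $P_{h_\tau}$. By Step 2, $x_{\tau+1}$ is almost surely a measurable function of this sequence, together with $b_{h_\tau}$ in case 1.

Let $\Psi$ return the most probable value of $x_{\tau+1}$ given $X_1,\dots,X_\lambda$, and given $b_{h_\tau}$ in case 1. By martingale convergence, its error probability $\delta_\lambda$ tends to zero. Run both algorithms on the same $f$. They coincide until the first error, which occurs with probability at most $N\delta_\lambda$. Since $d+2\|f\|_\infty$ is integrable, their expected losses differ by at most $\varepsilon/3$ for large $\lambda$. □

## 7 Conclusion

We have shown that optimal EDAs exist far beyond HEDA. Under that hypothesis, one optimum identifies one function. For Gaussian fields on a continuous domain, it is the distribution of the optimum that identifies the run. Every visited point except the best leaves a hole in this distribution, and the decay of the mass there gives its relative value for rough priors, or its rank for smooth ones. Table 1 collects the results.

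| Prior | Observations | Input sufficient for optimal decisions | Theorem |
|---|---|---|---|
| Stationary | values | $P_h$ and the best point | 3.1 |
| Rough | values | $P_h$ | 4.1 |
| Smooth | ranks | $P_h$ | 5.1 |

Table 1: Optimality of EDAs. In each row, a finite sample from $P_h$ suffices for $\varepsilon$-optimality.

These are statements about information. They concern EDAs in the sense of [2], which are supplied with the exact conditional distribution, and they imply neither a saving in computation nor the optimality of EDAs based on parametric models.

Two questions remain open. We do not know whether the best point can be dropped in the first row of Table 1. Also, Theorem 6.1 gives no bound on the population size, and the rate at which the loss approaches its optimum as $\lambda$ grows is unknown.
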